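# MINIMAX ESTIMATION OF A BINOMIAL PROBABILITY UNDER GENERAL SYMMETRIC LOSS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** With squared error as loss, the minimax risk for estimating a probability from $n$ trials is $1/\{4(1+\sqrt n)^2\}$. We extend this result, with a remainder, to symmetric monotone loss functions satisfying mild continuity and growth conditions. When the error is measured in units of $1/\{2(1+\sqrt n)\}$, the minimax risk is within $O(1/n)$ of the expected loss of a standard normal error. One explicit randomized estimate attains this accuracy for all these losses at once. The term in $1/n$ is shown to vanish for smooth losses, and is evaluated for every positive power of the absolute error. For powers less than one, the cost of forbidding randomization is determined asymptotically, including its constant.

**2. Introduction.** Let $X$ be binomial with parameters $n$ and $p$, $0\le p\le1$. Hodges and Lehmann [1], who give priority to H. Rubin, showed that

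$$\frac{X/\sqrt n+\frac12}{1+\sqrt n}\tag{2.1}$$

is minimax for squared error. It has constant risk, and it is the Bayes estimate for the beta distribution with both parameters equal to $\sqrt n/2$. They also showed that randomization is unnecessary for convex loss, but that for the loss $|p-t|^s$, $0<s<1$, every minimax estimate is randomized. Two questions remain: what the minimax risk is for other losses, and how much is gained by randomizing.

The leading term of the minimax risk is supplied by the local asymptotic minimax theorem [2]. For absolute error, the results of Kamath, Orlitsky, Pichapati and Suresh [3] give $(2\pi n)^{-1/2}+O(n^{-3/4})$. For the same loss, Benko, Coroian, Dragnev and Orive [4] proved an equal-maxima property of the minimax risk function and solved the case $n=2$. Fixed-width intervals, which correspond to zero-one loss, are treated algorithmically in [5]. Closest in spirit to the present paper is Levit's second order expansion [6] for a bounded normal mean under general symmetric loss. The idea of treating a whole class of losses beyond the first order comes from there. The binomial problem differs in that the variance depends on the parameter and the observations lie on a lattice. We know of no earlier determination of the gain from randomization.

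The estimate (2.1) does not itself answer these questions. At $p=0$ its error is exactly $1/\{2(1+\sqrt n)\}$, and by Theorem 2.1 below it is therefore not even asymptotically minimax for $|p-t|^s$ when $s<2$.

For a possibly randomized estimate $T$, let

$$Y=2(1+\sqrt n)(T-p)$$

be its standardized error. A *loss function* will mean a function

$$w(y)=\mu\{c:c<|y|\},\qquad \|w\|=\int e^{-c}\,d\mu(c)<\infty,$$

where $\mu$ is a nonzero measure on $(0,\infty)$. Thus $w$ is even, vanishes continuously at $0$, and is nondecreasing and left continuous on $(0,\infty)$. Let $M_n(w)$ be the infimum of $\sup_pE_pw(Y)$ over all estimates, and $N_n(w)$ the infimum over nonrandomized estimates. Let $Z$ be standard normal, with density $\varphi$. The theorem of [1] says that $M_n(w)=Ew(Z)$ when $w(y)=y^2$.

Let $U$ be uniform on $(-\frac12,\frac12)$ and independent of $X$, a smoothing device used by Stevens [7]. Put

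$$T_n=\frac12+\frac{\sqrt n\,V+V^3}{2(1+\sqrt n)},\qquad V=\frac{2(X+U)}n-1.\tag{2.2}$$

Without $U$ and the cube, this is (2.1).

THEOREM 2.1. *There is an absolute constant $C$ such that, for every $n$ and every loss function $w$,*

$$Ew(Z)-\frac{C\|w\|}{n^{3/2}}\le M_n(w)\le\sup_pE_p\,w\{2(1+\sqrt n)(T_n-p)\}\le Ew(Z)+\frac{C\|w\|}{n}.$$

This follows by integrating Theorems 3.2 and 4.2 with respect to $\mu$. In Sections 5 and 6 we go further for a fixed loss as $n\to\infty$. With $m_s=E|Z|^s$, the results for $w(y)=|y|^s$ are

$$M_n=\begin{cases}m_s+o(1/n),&s>1,\\[2pt] m_s\{1+s/(6n)\}+o(1/n),&0<s\le1,\end{cases}$$

$$N_n-M_n\sim\sqrt{2/\pi}\,(2^{-s}-1)\,\zeta(-s)\,(4/n)^{(1+s)/2},\qquad0<s<1,$$

where $\zeta$ is Riemann's function. In particular, the order $1/n$ in Theorem 2.1 cannot be improved. We do not obtain exactly minimax estimates for finite $n$.

All statements about $M_n$ hold also for the mean of an arbitrary distribution on $[0,1]$. That problem contains the binomial one, and is reduced to it by the familiar device of replacing each observation by a trial having that observation as its probability of success.

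Throughout we write

$$\epsilon=n^{-1/2},\quad h=2\epsilon,\quad\eta=(1+\sqrt n)^{-1},\quad u=2p-1,\quad\sigma^2=1-u^2,\quad\theta=u/\eta,\quad x_k=(2k-n)\epsilon.$$

Thus $Y$ is the error in estimating $\theta$, and (2.1) estimates $\theta$ by $x_X$. Let $H_2=y^2-1$, $H_4=y^4-6y^2+3$ and $w_j=E[w(Z)H_j(Z)]$. Then $w_2=2\int c\varphi(c)\,d\mu(c)>0$, and $w_2=sm_s$ for $w=|y|^s$. The distance from $y$ to the nearest integer is $\langle y\rangle$. The letters $C,\kappa$ denote positive constants that may change from line to line. We take $n$ large in all proofs; for bounded $n$, Theorems 3.2 and 4.2 hold on enlarging $C$.

**3. The beta distribution.** We first show that the a priori distribution of [1] gives the lower bound for every loss. Let $\lambda(\theta)$ be its density on the $\theta$ scale, proportional to $(1-\eta^2\theta^2)^{\sqrt n/2-1}$. Let $\pi_k$ be the marginal probability that $X=k$, and let $g_k$ be the conditional density of $y=\theta-x_k$ given $X=k$. Put $v=\eta x_k$ and $\ell=\log g_k$.

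Given $X=k$, $p$ has the beta distribution with parameters $k+\sqrt n/2$ and $n-k+\sqrt n/2$. Hence $g_k$ is log-concave, has mean $0$ and variance $\sigma_k^2=(1-v^2)/(1-\eta+\eta^2)$, and satisfies

$$\ell'(y)=-\frac{(1-\eta-2\eta^2)y-2\eta v}{1-(v+\eta y)^2}.\tag{3.1}$$

The a priori moments are $Eu^{2j}=\prod_{i=1}^j(2i-1)/(\sqrt n+2i-1)$. Averages with respect to $\pi_k$ therefore satisfy

$$E\sigma_k^2=1,\qquad Ev^2=\eta+O(\eta^2),\qquad Ev^4=3\eta^2+O(\eta^3),\qquad Ev^{2j}=O(\eta^j).\tag{3.2}$$

The first relation is the constant risk of (2.1). The last follows from $v=E(u\mid X=k)$ and Jensen's inequality. For the other two, note that $v/(1-\eta)=2X/n-1$ has, given $u$, second moment $u^2+O(1/n)$ and fourth moment $u^4+O(u^2/n+n^{-2})$.

Call $k$ *central* if $|v|\le n^{-1/5}$, and let $\sum'$ denote summation over central $k$. By (3.2), the other values of $k$ have total probability smaller than any power of $1/n$.

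LEMMA 3.1. *Uniformly in central $k$ and real $y$,*

$$g_k^{(j)}(y)-\varphi^{(j)}(y)=O\{(v^2+\eta)e^{-2|y|}\},\qquad0\le j\le3,\tag{3.3}$$

$$g_k(y)-g_k(-y)=O\{(|v|\eta+\eta^3)e^{-2|y|}\},\tag{3.4}$$

$$\frac{g_k(y)+g_k(-y)}2=\varphi(y)\left[1+\frac{\sigma_k^2-1}2H_2+\left\{\frac{(v^2-\eta)^2}8-\frac{\eta^2}4\right\}H_4\right]+O\{(v^6+\eta^3)e^{-2|y|}\}.\tag{3.5}$$

PROOF. On the support of $g_k$, its derivatives of order at most three are bounded by $n^Cg_k(y)\{1-(v+\eta y)^2\}^{-3}$. This function is log-concave. By (3.1), its logarithm at $y=\pm\log n$ is $-(\frac12+o(1))\log^2n$, with slope $\mp(1+o(1))\log n$. For $|y|>\log n$ it is therefore $O(n^{-2}e^{-2|y|})$, which disposes of that range.

For $|y|\le\log n$, expand (3.1) in $v$ and $\eta$, assigning to $v^i\eta^j$ the grade $i+2j$. Through grade four,

$$\ell(y)-\ell(0)=-\frac{y^2}2-(v^2-\eta)\frac{y^2}2-2v\eta\Big(\frac{y^3}3-y\Big)-(v^4-\eta v^2-2\eta^2)\frac{y^2}2-\frac{\eta^2y^4}4+\cdots.$$

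The correction to $-y^2/2$, and each of its first three derivatives, is $O\{(v^2+\eta)(1+y^2)\}$, which tends uniformly to zero. Exponentiating and normalizing gives (3.3). Directly from (3.1),

$$\ell(y)-\ell(-y)=O\{|v|\eta(|y|+|y|^3)\},\tag{3.6}$$

and this gives (3.4).

The expansion is unchanged by $(v,y)\to(-v,-y)$, so terms of odd grade are odd in $y$. The remainder after grade five is $O(v^6+\eta^3)$ times a polynomial in $|y|$. To the accuracy of (3.5), the even part of $g_k$ is thus $\varphi$ times an even quartic with leading coefficient $(v^2-\eta)^2/8-\eta^2/4$. The other two coefficients are found by integrating against $1$ and $H_2$. ∎

THEOREM 3.2. *There is an absolute constant $C$ such that for all $n$ and $c>0$,*

$$\sum{}'\pi_k\inf_t\int_{|y-t|>c}g_k(y)\,dy\ge P(|Z|>c)-Cn^{-3/2}e^{-c}.$$

*Hence the right side is a lower bound for the $\lambda$-average of $P_p(|Y|>c)$, whatever the estimate.*

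PROOF. The assertion is trivial for $c\ge\frac12\log n$. For smaller $c$, put $F(t)=\ell(t+c)-\ell(t-c)$. Since $\ell''=-1+o(1)$ on $|y|\le\log n$, we have $F'\le-c$ on $[-1,1]$. By (3.6), $F$ vanishes at a point $t_0=O\{|v|\eta(1+c^2)\}$. By log-concavity, $t_0$ is the best center for an interval of length $2c$. Its advantage over the center $0$ is

$$\int_0^{t_0}\{g_k(t+c)-g_k(t-c)\}\,dt\le C|t_0|\,|F(0)|e^{-2c}\le Cv^2\eta^2e^{-c},$$

whose average is $O(\eta^3e^{-c})$.

For the center $0$, integrate (3.5) over $|y|>c$. By (3.2), the coefficients of $H_2$ and $H_4$ both have average $O(\eta^3)$, the latter because $E(v^2-\eta)^2=2\eta^2+O(\eta^3)$. The remainder also has average $O(\eta^3e^{-c})$. ∎

**4. One estimate for all loss functions.** Let $S=x_X-\sqrt n\,u$ and $S^*=S+hU$. We consider estimates of $\theta$ of the form $\sqrt n\,V+\chi(V)$, where $V=u+\epsilon S$ in the nonrandomized version and $V=u+\epsilon S^*$ in the randomized version. In either case $V$ is a statistic and $|V|\le2$. We take

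$$\chi(z)=\chi_0(z)+\alpha\epsilon z\qquad(|z|\le2),$$

where $\chi_0$ is a fixed odd $C^\infty$ function equal to $\beta z^3$ near $0$. We extend $\chi$ to the line by means of a fixed smooth even cutoff with compact support. The standardized error is $G(S)$ or $G(S^*)$, where

$$G(x)=x-u+\chi(u+\epsilon x).$$

Here $G(x)-x$ is bounded and $G'=1+O(\epsilon)$. The estimate (2.2) has $\chi_0(z)=z^3$ and $\alpha=0$.

Fix $u_0<1$ and suppose $|u|\le u_0$. The variable $S$ lies on a lattice $a+h\mathbb Z$ and has variance $\sigma^2$. Its next cumulants are $\kappa_3=-2u\sigma^2\epsilon$ and $\kappa_4=(6u^2-2)\sigma^2\epsilon^2$. We use the local Edgeworth expansion [8, Ch. VII] in the form

$$P(S=x)=h\{q(x)+O(\epsilon^3e^{-2|x|})\},\qquad x\in a+h\mathbb Z,\tag{4.1}$$

$$q(x)=\Big(1-\frac{\kappa_3}6\frac{d^3}{dx^3}+\frac{\kappa_4}{24}\frac{d^4}{dx^4}+\frac{\kappa_3^2}{72}\frac{d^6}{dx^6}\Big)\frac{\varphi(x/\sigma)}\sigma.$$

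This form of the remainder is uniform in $|u|\le u_0$. It follows from Stirling's formula for $|x|\le\log n$, and from Hoeffding's bound $P(|S|\ge|x|)\le2e^{-x^2/2}$ elsewhere.

The density of $S^*$ is constant on each cell of length $h$ centered at a lattice point. Consequently

$$\Delta(x):=P(S^*\le x)-\int_{-\infty}^xq=h^2q'(x)\Big\{\frac1{12}-\frac12\Big\langle\frac{x-a}h\Big\rangle^2\Big\}+O(\epsilon^3e^{-2|x|}).\tag{4.2}$$

Indeed, by Taylor's formula the complete cells contribute $-h^2q'(x)/24$, and the incomplete cell contributes $h^2q'(x)\{\frac18-\frac12\langle(x-a)/h\rangle^2\}$. For $x>0$ one sums from the right, using $\int q=1$.

Now regard $\epsilon\ge0$ as a small continuous variable, and put $\Psi_w(u,\epsilon)=\int w(G(x))q(x)\,dx$. We write $\Psi_c$ when $w$ is the indicator of $|y|>c$.

LEMMA 4.1. *For $|u|\le u_0$ and small $\epsilon$, $\Psi_w$ is smooth, is even in $u$, and satisfies*

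$$\Psi_w=Ew(Z)+w_2\{-\beta u^4+(3\beta-\alpha)u^2\epsilon+\alpha\epsilon^2\}-\frac{w_4}{12}(u^4-4u^2\epsilon+\epsilon^2)+O(u^6+\epsilon^3).\tag{4.3}$$

*Each partial derivative of $\Psi_c$ in $(u,\epsilon)$ of positive order is $O(ce^{-0.45c^2})$, uniformly in $c>0$.*

PROOF. We have $\Psi_w=\int w(y)r(y)\,dy$ with $r=(q/G')\circ G^{-1}$. Since $G^{-1}(y)-y$ is bounded and $\sigma\le1$, the function $r$ and each of its derivatives in $(u,\epsilon)$ are $O(e^{-0.45y^2})$. This proves smoothness. It also proves the last assertion, if for $c\le1$ we use $\Psi_c=1-\int_{-c}^cr$. Evenness follows on changing the signs of $u$ and $x$.

Assign to $u^i\epsilon^j$ the grade $i+2j$. Through grade four $G$ is linear in $x$:

$$G(x)=-u+\beta u^3+\alpha\epsilon u+(1+3\beta u^2\epsilon+\alpha\epsilon^2)x+\cdots.$$

To this grade the nonzero cumulants of $r$ are therefore

$$k_1=-u+\beta u^3+\alpha\epsilon u,\quad k_2=1-u^2+6\beta u^2\epsilon+2\alpha\epsilon^2,\quad k_3=-2u\epsilon,\quad k_4=-2\epsilon^2.$$

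Expanding the Laplace transform shows that, to the same grade, the even part of $r$ is

$$\varphi\Big[1+\frac{k_1^2+k_2-1}2H_2+\frac{k_1^4+6k_1^2(k_2-1)+3(k_2-1)^2+4k_1k_3+k_4}{24}H_4\Big].$$

Substitution gives (4.3), since by evenness there are no terms of grade five. ∎

THEOREM 4.2. *There is an absolute constant $C$ such that, for all $n$, $p$ and $c>0$, the estimate (2.2) satisfies*

$$P_p(|Y|>c)\le P(|Z|>c)+Cn^{-1}e^{-c}.$$

PROOF. We first show that no remainder is needed when $|u|$ is near $1$ and $n$ is large. In that case $d^2=\operatorname{Var}S^*=\sigma^2+\epsilon^2/3$ is as small as we please. Since $\frac12\le G'\le2$ and $G(0)=-u\sigma^2$, the zero $x^*$ of $G$ satisfies $|x^*|\le2d^2\le d/12$. Also $|Y|\le2|S^*-x^*|$.

The variable $\xi=S^*/d$ has mean $0$ and variance $1$. Its fourth moment is at most $9$, because $E(S^*)^4\le3\sigma^4+6\sigma^2\epsilon^2+\epsilon^4/5$. Hölder's inequality gives $E|\xi|\ge\frac13$, and hence

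$$\tfrac16\le E\xi^+\le\tfrac1{12}+P(\xi>\tfrac1{12})^{1/2}.$$

The same holds for $-\xi$, while $P(|\xi|>24)\le1/576$. Each of the intervals $[x^*-25d,x^*]$ and $[x^*,x^*+25d]$ thus contains $S^*$ with probability at least $1/144-1/576=1/192$.

The density of $S^*$ is unimodal, so on one of these intervals it is nonincreasing away from $x^*$. For $c\le50d$ it follows that

$$P(|Y|\le c)\ge c/(9600d)\ge P(|Z|\le c).$$

For $50d\le c\le3$ we have $P(|Y|>c)\le P(|\xi|>24)\le1/576<P(|Z|>3)$. For $c\ge3$ we use the inequality of Kearns and Saul (see [9]), which gives

$$P(|S|>x)\le2\exp\{-x^2(\operatorname{artanh}u)/(2u)\},\qquad x>0,\quad0<|u|<1.$$

Since $S=0$ when $|u|=1$, it follows that $P(|Y|>c)\le P(|S|>c/4)\le P(|Z|>c)$ for all $|u|$ sufficiently near $1$. This settles the case $|u|>u_0$, for some absolute $u_0<1$.

Now let $|u|\le u_0$. By (4.2), $P(|Y|>c)=\Psi_c(u,\epsilon)+O(\epsilon^2e^{-c})$. At $\epsilon=0$ we have $\Psi_c(u,0)=P(|\sigma Z-u\sigma^2|>c)$. The density of $|\sigma Z-u\sigma^2|$ is proportional to $e^{-y^2/(2\sigma^2)}\cosh uy$, whose logarithmic derivative for $y>0$ is at most

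$$-y/\sigma^2+u^2y\le-(1+u^4)y.$$

Its ratio to the density of $|Z|/\sqrt{1+u^4}$ is thus nonincreasing, so it is the stochastically smaller of the two. As $\sqrt{1+u^4}\ge1+u^4/5$,

$$\Psi_c(u,0)\le P(|Z|>c)-\tfrac25u^4c\,\varphi(6c/5).$$

By Lemma 4.1, $\partial_\epsilon\Psi_c(u,0)$ is even in $u$ and vanishes at $u=0$. Taylor's formula and the derivative bounds of that lemma now give

$$\Psi_c(u,\epsilon)-P(|Z|>c)\le-\kappa u^4ce^{-0.72c^2}+C(u^2\epsilon+\epsilon^2)ce^{-0.45c^2}.$$

The maximum of the right side over $u^2$ is $O(\epsilon^2ce^{-0.18c^2})$, which is $O(\epsilon^2e^{-c})$. ∎

**5. Smooth losses and power losses.** To find the term in $1/n$ we adapt $\chi$ to the loss. Let $w$ be a continuous loss function, fix $\delta>0$, and set

$$\beta=\delta-\frac{w_4}{12w_2},\qquad\alpha=3\delta+\frac{w_4}{12w_2}.$$

Then (4.3) becomes

$$\Psi_w=Ew(Z)+\delta w_2(3\epsilon^2-u^4)+O(u^6+\epsilon^3).$$

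Putting $\epsilon=0$, we find $u_1\in(0,1)$ such that $Ew(\sigma Z-u+\beta u^3)<Ew(Z)$ for $0<|u|\le u_1$. Take

$$\chi_0(z)=z-\psi(z)(z-\beta z^3),\tag{5.1}$$

where $\psi$ is smooth and even, $0\le\psi\le1$, $\psi=1$ near $0$, and $\psi=0$ outside $[-u_1,u_1]$.

Suppose $n\to\infty$ and $u\to\bar u\ne0$. By the central limit theorem and Hoeffding's bound, the risk of either version of this estimate tends to

$$Ew\big\{\sqrt{1-\bar u^2}\,Z-\psi(\bar u)(\bar u-\beta\bar u^3)\big\}.$$

This is less than $Ew(Z)$. For $|\bar u|\le u_1$ the reason is that $Ew(\sigma Z-b)$ is nondecreasing in $|b|$; for $|\bar u|>u_1$ it is that the bias vanishes and the variance is less than $1$. By passing to subsequences, we may therefore confine the upper bounds below to sequences with $u\to0$. Along these,

$$\Psi_w\le Ew(Z)+\{3\delta w_2+o(1)\}/n.\tag{5.2}$$

THEOREM 5.1. *Let the loss function $w$ have a locally absolutely continuous derivative on the whole line, with $\int|w''(y)|e^{-|y|}dy<\infty$. Then $M_n(w)$ and $N_n(w)$ both equal $Ew(Z)+o(1/n)$.*

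PROOF. The lower bound is in Theorem 2.1. For the upper bound use the nonrandomized version of (5.1), and put $f=w(G)q$. By (4.1) and the Euler–Maclaurin formula, the risk is

$$h\sum_jf(a+jh)+O(\epsilon^3)=\Psi_w-\frac{h^2}2\int\bar B_2\Big(\frac{x-a}h\Big)f''(x)\,dx+O(\epsilon^3),$$

where the periodic Bernoulli function $\bar B_2$ is bounded and has mean zero. As $(u,\epsilon)\to0$, we have $f''\to(w\varphi)''$ in $L^1$. For the term containing $w''(G)$, this is seen by approximating $w''$ in $L^1(e^{-|y|}dy)$ by continuous functions of compact support. The last integral therefore tends to zero by the Riemann–Lebesgue lemma. Apply (5.2) and let $\delta\to0$. ∎

The theorem covers $|y|^s$ for $s>1$, and also nonconvex losses such as $y^2/(1+y^2)$. For the rest of the paper $w(y)=|y|^s$ with $0<s\le1$, and $A_s=2\Gamma(1+s)\sin(\pi s/2)$. We need two lemmas, the first of a classical type [10].

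LEMMA 5.2. *If $F\in C^3$ and $|F^{(j)}(y)|\le Ce^{-|y|}$ for $0\le j\le3$, then for $|\xi|\ge1$, uniformly in such $F$,*

$$\int|y|^sF(y)e^{i\xi y}\,dy=-A_sF(0)|\xi|^{-1-s}+O(|\xi|^{-2-s}).$$

PROOF. On $y>0$ write $F=\{F(0)+by\}e^{-y}+F_1$, with $b$ chosen so that $F_1(0)=F_1'(0)=0$. Three integrations by parts show that $F_1$ contributes $O(|\xi|^{-3})$. The rest contributes $F(0)\Gamma(1+s)(1-i\xi)^{-1-s}+O(|\xi|^{-2-s})$. Add the corresponding expression for $y<0$. ∎

LEMMA 5.3. *Let $\rho_k(t)=\int|y-t|^sg_k(y)\,dy$ have minimum $\rho_k^*$, attained at $t_k^*$. Uniformly in central $k$, we have $t_k^*=o(h)$ and*

$$\rho_k(t)-\rho_k^*\ge\kappa\min(|t-t_k^*|^2,|t-t_k^*|^s).\tag{5.3}$$

*The left side is $\{\frac12sm_s+o(1)\}(t-t_k^*)^2$ as $n\to\infty$ and $t\to0$. Moreover $\sum'\pi_k\rho_k^*\ge m_s-O(h^3)$.*

PROOF. Write $\rho_k(t)=\int|y|^sg_k(y+t)\,dy$. By (3.3), it converges with two derivatives, locally uniformly, to $E|Z-t|^s$. This limit increases strictly with $|t|$ and has second derivative $sm_s$ at $0$. Also $\rho_k(t)\ge|t|^s-C$. These facts give $t_k^*\to0$, the inequality (5.3), and its local form. By (3.4),

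$$\rho_k'(0)=-s\int_0^\infty y^{s-1}\{g_k(y)-g_k(-y)\}\,dy=o(h),$$

so $t_k^*=o(h)$. The last assertion is Theorem 3.2 integrated with respect to $d(c^s)$. ∎

THEOREM 5.4. *For $w(y)=|y|^s$ with $0<s\le1$,*

$$M_n(w)=m_s\Big(1+\frac s{6n}\Big)+o(1/n).$$

PROOF. For the upper bound use the randomized version of (5.1). By integration by parts its risk is $\Psi_w-\int(|G|^s)'\Delta$. As $(u,\epsilon)\to0$, $(|G|^s)'q'$ tends in $L^1$ to $w'\varphi'$, whose integral is $-sm_s$. The periodic factor in (4.2) has mean $1/24$. By the Riemann–Lebesgue lemma the risk is $\Psi_w+sm_sh^2/24+o(h^2)$. Since $h^2=4/n$, the upper bound follows from (5.2) on letting $\delta\to0$.

For the lower bound we put a periodic ripple into the a priori distribution. The Fourier series

$$\frac1{12}-\langle y\rangle^2=\sum_{j\ge1}\frac{(-1)^{j-1}}{\pi^2j^2}\cos2\pi jy\tag{5.4}$$

is the uniform limit of its Fejér means $\omega_J$, obtained by inserting the factors $(1-j/J)^+$. Fix $J$ and let

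$$\Pi(y)=1+\frac{2sm_sh^{1-s}}{A_s\varphi(0)}\sum_{j=1}^{J-1}(-1)^j\Big(1-\frac jJ\Big)(2\pi j)^{s-1}\cos\frac{2\pi jy}h.$$

If $s<1$, $\Pi$ is positive for large $n$. If $s=1$, the factor before the sum is $2$, so $\Pi$ is a translated Fejér kernel and is nonnegative.

Use the a priori density proportional to $\lambda(\theta)\Pi(\theta-x_0)$, noting that $\Pi(\theta-x_0)=\Pi(\theta-x_k)$ for every $k$. Its total mass $\sum\pi_k\int g_k\Pi$ is $1+O(h^3)$, by (3.3) and three integrations by parts. Hence

$$\{1+O(h^3)\}M_n\ge\sum{}'\pi_k\inf_t\tilde\rho_k(t),\qquad\tilde\rho_k(t)=\int|y-t|^sg_k(y)\Pi(y)\,dy.$$

One integration by parts gives $|\tilde\rho_k(t)-\rho_k(t)|\le Ch(1+|t|^s)$. By (5.3), the infimum is therefore attained in $|t|\le1$. There Lemma 5.2 gives

$$\tilde\rho_k(t)=\rho_k(t)+\tfrac12sm_sh^2\,\frac{g_k(t)}{\varphi(0)}\,\omega_J(t/h)+O(h^3).$$

By (5.3) again, the minimizing $t$ is $hz$ with $z$ bounded. For such $t$, Lemma 5.3 gives

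$$\tilde\rho_k(t)-\rho_k^*=\tfrac12sm_sh^2\{z^2+\omega_J(z)+o(1)\}.$$

Now $z^2+\omega_J(z)\ge\langle z\rangle^2+\omega_J(z)$, which tends uniformly to $1/12$ as $J\to\infty$. Summing over $k$, and letting first $n$ and then $J$ tend to infinity, completes the proof. ∎

For example, in the original units the minimax value of $E|T-p|$ is

$$\frac1{\sqrt{2\pi}\,(1+\sqrt n)}\Big\{1+\frac1{6n}+o\Big(\frac1n\Big)\Big\}.$$

**6. Randomization.** Theorems 3.2 and 3.4 of [1] give $N_n=M_n$ for $s\ge1$ and $N_n>M_n$ for $s<1$. We now measure the difference. Put

$$D_s=\frac{2A_s}{(2\pi)^{1+s}}\sum_{j\ge1}\frac{(-1)^{j-1}}{j^{1+s}}=2(2^{-s}-1)\zeta(-s)>0,$$

the second equality being the functional equation of $\zeta$. For $0<s<1$ we also have

$$D_s=s(1-s)\int_0^\infty\langle y\rangle^2y^{s-2}\,dy.\tag{6.1}$$

To see this, write (5.4) as $\langle y\rangle^2=\sum(-1)^{j-1}(1-\cos2\pi jy)/(\pi j)^2$ and integrate term by term, using $\int_0^\infty(1-\cos\xi y)y^{s-2}dy=A_s\xi^{1-s}/\{2s(1-s)\}$.

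THEOREM 6.1. *For $w(y)=|y|^s$ with $0<s<1$,*

$$N_n(w)=m_s+\{\varphi(0)D_s+o(1)\}h^{1+s}.$$

*Consequently, for the loss $|p-t|^s$, the minimax risk among nonrandomized estimates exceeds the unrestricted minimax risk by $\{\sqrt{2/\pi}\,D_s+o(1)\}\,n^{-s-1/2}$.*

PROOF. The second statement follows from the first and Theorem 2.1, on dividing by $\{2(1+\sqrt n)\}^s$. We prove the first in four steps.

(i) *The upper bound.* Use the nonrandomized version of (5.1), with $u\to0$, and let $x^*$ be the zero of $G$. We can write $|G(x)|^sq(x)=|x-x^*|^sF(x-x^*)$, where $F$ satisfies the conditions of Lemma 5.2 and $F(0)\to\varphi(0)$. By (4.1) and Poisson's summation formula, the risk is

$$\Psi_w-2A_sF(0)\Big(\frac h{2\pi}\Big)^{1+s}\sum_{j\ge1}\frac{\cos j\vartheta}{j^{1+s}}+O(h^{2+s}),\qquad\vartheta=\frac{2\pi(x^*-a)}h.$$

The sum is least at $\vartheta=\pi$. This follows from $\Gamma(1+s)j^{-1-s}=\int_0^\infty t^se^{-jt}dt$ and the inequality $\operatorname{Re}\{z/(1-z)\}\ge-|z|/(1+|z|)$ for $|z|<1$. Together with (5.2), this proves the upper bound.

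(ii) *The values of a nearly best estimate.* A fixed a priori distribution cannot give the lower bound, since it would apply to randomized estimates too. We shall choose one that depends on the estimate.

Let a nonrandomized estimate of $\theta$ take the values $t_k=x_k+d_k$ and have maximum risk $R\le N_n+h^3$. Put $\gamma_k=\rho_k(d_k)-\rho_k^*$. By (i) and Lemma 5.3,

$$\sum{}'\pi_k\gamma_k=O(h^{1+s}).\tag{6.2}$$

Bayes' formula at $\theta=x_k$, together with (3.3) and (4.1), gives $\pi_k=h\lambda(x_k)\{1+o(1)\}$ uniformly in central $k$. From the form of $\lambda$, we have $\lambda\le Cn^{-1/4}$, and $n^{1/4}\lambda(n^{1/4}z)\to\varphi(z)$ locally uniformly. Fix $B>1$. On $|\theta|\le(B+1)n^{1/4}$, the density $\lambda$ is of exact order $h^{1/2}$, and $\lambda'=o(\lambda)$ and $\lambda''=O(\lambda)$.

From now on let $\delta=h^{1/8}$. By (5.3) and (6.2), the number of $k$ with $|x_k|\le(B+1)n^{1/4}$ and $|d_k|>\delta$ is $O(h^{s-3/4})$, which is $o(\delta/h)$. Call $k$ *regular* if it is central and $|d_k|\le1/\log n$. Then, uniformly over intervals $I$ contained in $|\theta|\le(B+\frac12)n^{1/4}$,

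$$\#\{k\text{ regular}:t_k\in I\}=\{|I|+O(\delta)\}/h.\tag{6.3}$$

List the values $t_k$ with $k$ regular and $|t_k|\le Bn^{1/4}$, with multiplicity, as $z_0\le\dots\le z_L$. By (6.3), the cells $[z_{i-1},z_i]$ have lengths $l_i=O(\delta)$.

(iii) *Moving the a priori mass to the midpoints.* Replace Lebesgue measure on each cell by an atom of mass $l_i$ at its midpoint, and leave it unchanged elsewhere. Let $Qf$ be the resulting increase in the integral of a function $f$. Two integrations by parts on each cell give

$$Qf=-\int Kf''\,d\theta,\tag{6.4}$$

where $K(\theta)=\frac12\min_i(\theta-z_i)^2$ on $[z_0,z_L]$ and $K=0$ elsewhere. This holds for smooth $f$. It also holds for a smooth function times $|\theta-t|^s$, provided $t$ is not interior to a cell, since the boundary terms still vanish.

Put $f_k(\theta)=g_k(\theta-x_k)|\theta-t_k|^s$. Then $R\lambda\ge\sum'\pi_kf_k$ everywhere. Integrating with respect to the new measure, we obtain

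$$R\ge m_s-O(h^3)+\sum{}'\pi_k(\gamma_k+Qf_k)-R\,Q\lambda.\tag{6.5}$$

Suppose $k$ is central but not regular. The Hölder continuity of $|y|^s$ and (3.3) give $|Qf_k|\le C\delta^s(1+|d_k|^s)$, whereas (5.3) gives $\gamma_k\ge\kappa(1+|d_k|^s)/\log^2n$. Such terms of (6.5) are nonnegative and may be dropped.

For regular $k$ we drop $\gamma_k$ and use (6.4). With $y=\theta-t_k$, and with $g_k$ and its derivatives evaluated at $y+d_k$,

$$-f_k''(\theta)=|y|^{s-2}\{s(1-s)g_k-2syg_k'-y^2g_k''\}.$$

Fix a small $r>0$, and for $\theta$ interior to a cell put

$$W(\theta)=h\sum_{k\text{ regular},\ |\theta-t_k|\le r}|\theta-t_k|^{s-2}.$$

The regular terms with $|y|\le r$ contribute to $-\sum\pi_kf_k''(\theta)$ at least

$$\{s(1-s)\varphi(0)-Cr-o(1)\}\,\lambda(\theta)W(\theta),$$

where $C$ does not depend on $r$ or $B$. For those with $|y|>r$ we have $f_k''=O(e^{-|\theta-x_k|})$ and $\pi_k=O(h^{3/2})$, so they contribute $O(\lambda(\theta))$. The term $R\lambda''$ arising from $R\,Q\lambda$ is also $O(\lambda)$.

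By (6.3), at least $\delta/h$ regular values lie within $O(\delta)$ of $\theta$. Thus $W\ge\kappa\delta^{s-1}\to\infty$ uniformly, and the terms $O(\lambda)$ are $o(\lambda W)$. It follows that

$$R\ge m_s-O(h^3)+\{s(1-s)\varphi(0)-Cr-o(1)\}\int KW\lambda\,d\theta.\tag{6.6}$$

(iv) *Equal spacing is asymptotically best.* Divide the cells in $|\theta|\le(B-1)n^{1/4}$ into runs of consecutive cells, each of total length between $1$ and $2$, discarding a remainder of bounded length. By (6.3), a run of length $\Lambda$ has $\nu=\{1+o(1)\}\Lambda/h$ cells.

Fix $J$. For $0\le j<J$ and $0<y<1$, let $b_i$ be the distance from $z_{i-1}+yl_i$ to $z_{i-1-j}$. Then $b_i=yl_i+l_{i-1}+\dots+l_{i-j}$, which is at most $r$ for large $n$. Summing over the run,

$$\sum b_i\le\{1+o(1)\}(j+y)\Lambda,$$

uniformly in $y$. Hölder's inequality, with cells of length zero omitted, gives

$$\Lambda=\sum l_i\le\Big(\sum l_i^3b_i^{s-2}\Big)^{1/3}\Big(\sum b_i\Big)^{(2-s)/3}\nu^{s/3}.$$

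Hence $\sum l_i^3b_i^{s-2}\ge\{1-o(1)\}(j+y)^{s-2}\Lambda h^s$. Moreover

$$\int_{z_{i-1}}^{z_i}K(\theta)\,|\theta-z_{i-1-j}|^{s-2}\,d\theta=\frac12\int_0^1\langle y\rangle^2\,l_i^3b_i^{s-2}\,dy.$$

The points $z_{i+j}$ on the right of the cell yield the same bound. Adding over $i$, over $j<J$, and over the two sides, we find

$$\int_{\rm run}KW\,d\theta\ge\{1-o(1)\}\,\Lambda h^{1+s}\int_0^J\langle y\rangle^2y^{s-2}\,dy.$$

On each run $\lambda$ is constant to within a factor $1+o(1)$, and the $\lambda$-probability of the union of the runs tends to $P(|Z|\le B-1)$. So (6.6) yields

$$\liminf_{n\to\infty}\frac{N_n-m_s}{h^{1+s}}\ge\{s(1-s)\varphi(0)-Cr\}\,P(|Z|\le B-1)\int_0^J\langle y\rangle^2y^{s-2}\,dy.$$

Let $r\to0$ and $B,J\to\infty$, and apply (6.1). ∎

The extremal property in step (iv) is akin to the theorem of Hardin, Kendall and Saff [11] that equally spaced points on a circle are optimal for polarization. Here an averaged form is needed, because the values of the estimate carry weights that vary with the parameter.
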